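\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\OPT}{\mathit{OPT}}

\title{How Many Numbers Must a Tax Observe?\\ Near-Optimal Taxation of Non-Convex Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Babaioff, Mundel and Nisan showed that when the externality of a public good is not convex and demand is unknown, no tax that depends only on the load has a bounded price of anarchy. We show that more feedback removes this obstacle, and determine how much is needed. We consider a continuum of agents and $m$ public goods, with any known externality function that is continuous, non-decreasing and strictly positive. Taxes may depend on finitely many aggregate usage \emph{counters}, some taken from arbitrarily small pilot groups that face different, possibly random, prices. For every $\epsilon>0$ we give a scheme that has an equilibrium for every demand, and all of whose equilibria cost at most $1+\epsilon$ times the optimum. Its number of counters depends only on $m$ and $\epsilon$, and not on the externality function. To keep the price of anarchy bounded over all such functions, $\Theta(2^m)$ counters are necessary and sufficient when each agent uses at most one good, and $2^{\Theta(m^2)}$ when agents use arbitrary bundles. With bundles, even if the externality is a sum of $m$ copies of one function, exponentially many counters are needed to beat the largest ratio between that function and its convex envelope.
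\end{abstract}

\section{Introduction}

This paper asks how much a social planner has to observe in order to tax the use of public resources nearly optimally. The planner knows the harm caused by each level of use, but does not know how much people value that use. If the harm is convex, Pigou's answer \cite{Pigou} is complete: watch the loads and charge the marginal harm. Often it is not convex:
\begin{itemize}
\item Road tolls. The harm from traffic may level off once a road is jammed, and may depend on which other roads are jammed.
\item Emission charges. Pollutants may interact, and damage may rise sharply at a threshold and then saturate.
\end{itemize}
Babaioff, Mundel and Nisan \cite{BMN} studied the non-convex case for a single good. If the marginal externality varies by a factor of $H$, the best load-dependent tax has worst-case price of anarchy $\sqrt H$, so there is no bound that holds for all externality functions. Exact efficiency also meets a classical barrier: with increasing returns it requires an infinite-dimensional message space \cite{Calsamiglia}. This leaves open whether a \emph{fixed finite} amount of aggregate feedback can make every equilibrium approximately efficient, however non-convex the externality is. We show that it can, for any number of goods, and we find the amount.

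\subsection{Taxes with Counters}

There are $m$ public goods and a unit mass of agents. Each agent picks an option and has a private cost for each option. In a \emph{single-choice} game an option is one good or none. In a \emph{bundle} game it is any set of goods, such as the roads along a route. The social cost is the total private cost plus $l(x)$, where $x\in[0,1]^m$ is the vector of loads. Throughout, $l$ is continuous, non-decreasing and strictly positive. It need not be separable or smooth.

Each agent carries a random public label, which one may think of as a license plate. A \emph{counter} is a population average of a fixed function of the label and the chosen option, for example the usage rate of a road among plates in some range. The $m$ loads are always among the counters. A tax scheme sets per-good prices as a function of the counters and the label. The taxes of \cite{BMN} are the case of one good, one counter and no use of labels. Our main result is positive.

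\medskip\noindent
\textbf{Theorem (``Upper Bound'').} For every $m$ and $\epsilon>0$ there is a number $D$ such that every continuous, non-decreasing, strictly positive $l$ admits a tax scheme with $D$ counters which, for every population, has an equilibrium and has price of anarchy at most $1+\epsilon$. All but an arbitrarily small fraction of the agents face the same prices.

\medskip\noindent
The point is that $D$ does not depend on $l$. A planner could always try a fine grid of prices on small groups, but the grid would have to grow with the range and steepness of $l$. Our scheme lets the equilibrium itself move a fixed number of experiments to the prices that matter. We also show that the number of counters must grow quickly with $m$.

\medskip\noindent
\textbf{Theorem (``Threshold'').} The least number of counters for which the price of anarchy can be bounded over all such $l$ is $\Theta(2^m)$ in single-choice games and $2^{\Theta(m^2)}$ in bundle games.

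\begin{table}[h]
\centering
\caption{Number of counters, including the $m$ loads, and the resulting price of anarchy ($0<\epsilon\le1$).}
\medskip
\begin{tabular}{lccc}
\toprule
Game & Unbounded with fewer than & $m+1+\epsilon$ with & $1+\epsilon$ with\\
 & (Theorem \ref{thm:lower}) & (Theorem \ref{thm:bounded}) & (Theorem \ref{thm:main})\\
\midrule
Single-choice & $2^m-1$ & $2^{m+1}+m-2$ & $2^{O(m\log 2m)}\epsilon^{-2m}$\\
Bundle & $2^{\lfloor m/2\rfloor^2}-1$ & $3^{m^2}$ & $2^{O(m^2)}\epsilon^{-2m}$\\
\bottomrule
\end{tabular}
\end{table}

For one good, three counters thus give $2+\epsilon$ and $O(1/\epsilon^2)$ counters give $1+\epsilon$, whatever $H$ is. Here is the idea in that case. Charge one pilot group a price $\lambda$, and another a price uniform in $[0,\lambda]$. If their usage rates are $y$ and $\bar y$, then $\lambda(\bar y-y)$ is exactly the private cost that the price $\lambda$ inflicts. The rule $\lambda=l(y)/(\bar y-y)$ therefore balances the private cost against the externality. More use raises one and less use raises the other, so every allocation costs at least $l(y)$, while the balanced one costs $2l(y)$.

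With several goods there is no single direction to balance along. We show that finitely many directions in price space, fixed in advance, reveal the private cost of \emph{every} load vector up to a factor of $m$. A bounded number of combinations of these directions then reveals it accurately enough to optimize.

Our guarantees have limits. They concern exact equilibria of a continuum, and the size of the pilots and the largest price depend on $l$. The taxes may be discontinuous in the counters, as is allowed in \cite{BMN}, so we prove separately that equilibria exist. We make no claim about computation time, or about the best dependence on $\epsilon$. If $l(0)=0$, applying our scheme to $l+\delta$ gives the same guarantees up to an arbitrarily small additive error. Positivity is not what evades \cite{BMN}, since their construction tolerates adding a small enough constant to $l$.

\subsection{Separable Externalities}

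The threshold lower bound uses a steep externality function that couples the goods. An exponential cost appears without either feature. Let $l(x)=\sum_e f(x_e)$, and let $\gamma(f)$ be the largest ratio between $f$ and its convex envelope. For continuously differentiable $f$, the Pigouvian tax of the envelope uses only the loads and has price of anarchy at most $\gamma(f)$.

\medskip\noindent
\textbf{Theorem (``Separable Lower Bound'').} In bundle games, for every fixed continuous, non-decreasing, strictly positive $f$, guaranteeing a fixed ratio below $\gamma(f)$ requires $2^{\Omega(m)}$ counters.

\medskip\noindent
In particular, the improvement from $H$ to $\sqrt H$ found in \cite{BMN} does not extend to bundles of many goods, unless exponentially many counters are used.

\medskip
Section \ref{sec:model} defines the model. Section \ref{sec:upper} constructs the tax schemes, Section \ref{sec:lower} proves the threshold lower bound, and Section \ref{sec:sep} treats separable externalities.

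\subsection{Related Work}

The closest work is \cite{BMN}, from which we take the model and the worst-case objective. Baumol and Bradford \cite{BB} and Starrett \cite{Starrett} argued that externalities naturally create non-convexities. Sandholm \cite{Sandholm} used variable Pigouvian prices to implement efficiency with unknown preferences, under a concavity assumption on welfare. Paccagnan and Gairing \cite{PG} found taxes that match the best polynomial-time approximation in atomic congestion games with semi-convex costs. Kang \cite{Kang} studies worst-case regulation when the relation between preferences and individual externalities is unknown.

Measuring a mechanism by the dimension of its message space goes back to Hurwicz \cite{Hurwicz} and to Mount and Reiter \cite{MR}. Calsamiglia's impossibility theorem \cite{Calsamiglia} belongs to this line. Nisan and Segal \cite{NS} proved exponential lower bounds for combinatorial allocation, and showed that for homogeneous goods approximation can be far cheaper than exact efficiency. Our lower bounds count dimensions in the same spirit. Because counters are linear in the population, we need no regularity assumptions on the taxes. Approximate Pareto sets \cite{PY} summarize a trade-off with a number of points that grows with the range of its values, which is the dependence that we avoid.

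Several of our tools are borrowed. Eliciting values by a random price is due to Becker, DeGroot and Marschak \cite{BDM}, and pricing one part of a population using the behavior of another appears in \cite{GHKSW,Segal}. Using taxes to enforce a target is the approach of Baumol and Oates \cite{BO}. Balancing two costs is the familiar rent-or-buy argument, and Lemma \ref{lem:dr} is an exchange argument of the kind developed by Topkis \cite{Topkis}. Section \ref{sec:sep} hides one good set in a large random family, as in Nisan \cite{Nisan}, and uses a barycentric spanner \cite{AK}.

\section{The Model}\label{sec:model}

Vector inequalities, minima and positive parts $(\cdot)^+$ are coordinatewise, and $\one$ is the all-ones vector.

\begin{definition}[Options and Population]
The \emph{options} form a finite set $O\subset[0,1]^m$, where $o_e$ is the amount of good $e$ that option $o$ uses. In the \emph{single-choice game} $O$ consists of $0$ and the unit vectors. In the \emph{bundle game} $O=\{0,1\}^m$. A \emph{type} is a vector $v\in\R_{\ge0}^O$ of private costs, and a \emph{population} is a distribution $\mu$ over types with finite mean. Each agent also has a \emph{label} $u$, uniform in $[0,1]$ and independent of her type.
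\end{definition}

\begin{definition}[Externality Function $l$]
An \emph{externality function} is a continuous, non-decreasing function $l:[0,1]^m\to\R_{>0}$.
\end{definition}

\begin{definition}[Social Cost $SC$]
An \emph{allocation} is a joint distribution of $(v,u,o)$ with the given distribution of $(v,u)$. Its \emph{load} is $x=\E[o]$, its \emph{private cost} is $\E[v_o]$, and its \emph{social cost} is $SC=l(x)+\E[v_o]$. We write $\OPT$ for the infimum of $SC$ over all allocations.
\end{definition}

\begin{definition}[Tax Scheme with $D$ Counters]
A \emph{tax scheme} consists of a bounded function $g(u,o)\in\R^D$, whose first $m$ coordinates equal $o$, and a price function $t(z,u)\in\R^m_{\ge0}$. Both are measurable in $u$. The \emph{counters} of an allocation are $z=\E[g(u,o)]$. The allocation is an \emph{equilibrium} if almost surely the chosen option minimizes $v_o+t(z,u)\cdot o$ over $O$.
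\end{definition}

As in \cite{BMN}, everyone bears the externality and no single agent affects it, so it does not enter individual choices. Taxes are transfers and do not enter $SC$. The scheme may depend on $l$ but not on $\mu$.

\begin{definition}[Taxed Price of Anarchy $TPoA_D(l)$]
The \emph{price of anarchy} of a scheme is the supremum of $SC/\OPT$ over all populations and all their equilibria. It is infinite if some population has no equilibrium.\footnote{In \cite{BMN} the ratio is taken to be $1$ when there is no equilibrium. With additional counters that convention would reward schemes that destroy equilibria, so we require existence.} $TPoA_D(l)$ is the infimum of the price of anarchy over schemes with at most $D$ counters.
\end{definition}

\section{Upper Bounds on TPoA}\label{sec:upper}

Subtracting $\min_o v_o$ from every coordinate of each type changes no equilibrium, and lowers $SC$ and $\OPT$ by the same amount. So in this section we assume that $\min_o v_o=0$. For $p\in\R^m_{\ge0}$ and $x\in[0,1]^m$ define
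\[
W(p)=\E\Big[\min_{o\in O}\,(v_o+p\cdot o)\Big],\qquad F_x(p)=W(p)-p\cdot x .
\]
Both are concave in $p$ and vanish at $p=0$. Any allocation with load $x$ and private cost $a$ satisfies
\begin{equation}\label{eq:dual}
a\ge F_x(p)\quad\text{for all }p\ge0,\quad\text{with equality if all agents best respond to }p.
\end{equation}

\subsection{Directions in Price Space}

\begin{definition}[Chambers, Rays and Frames]
The hyperplanes $\{p:p\cdot o=p\cdot o'\}$, for distinct $o,o'\in O$, cut $\R^m_{\ge0}$ into closed full-dimensional cones, called \emph{chambers}. A \emph{ray} is a generator of an extreme ray of a chamber, scaled so that its largest entry is $1$. We write $R$ for the set of rays. A \emph{frame} is an $m$-tuple of rays of one chamber.
\end{definition}

\begin{lemma}[Covering by Frames]\label{lem:frames}
There is a finite set $\CC$ of frames such that every $p\ge0$ is a non-negative combination of the rays of one of them. In the single-choice game $|R|=2^m-1$ and $|\CC|=m!$. In the bundle game $|R|\le3^{m(m-1)}$ and $|\CC|\le2^{4m^2}$.
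\end{lemma}

\begin{proof}
In the single-choice game a chamber is given by an ordering of the coordinates. It is generated by the indicator vectors of the $m$ non-empty prefixes of that ordering.

In general, let $K$ be the number of hyperplanes, including the coordinate hyperplanes. Each ray is determined by $m-1$ of them, so $|R|\le K^{m-1}$, and there are at most $(K+1)^m$ chambers. Fix a ray in every non-zero face of every chamber. Given a point of such a face, subtract the largest multiple of that ray which keeps the point in the face. The remainder lies in a facet of the face, and this facet is cut out by one of the $K$ hyperplanes. Starting from a chamber containing $p$, we reach $0$ after $m$ steps. The frame used is determined by the chamber and $m$ hyperplanes, so $(K+1)^{2m}$ frames suffice. For bundles the normals lie in $\{-1,0,1\}^m$, so $K\le3^m$.
\end{proof}

The next lemma explains why rays are useful. Although $F_x$ is concave, within a chamber it can be bounded \emph{from above} by its values on rays.

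\begin{lemma}[Diminishing Returns]\label{lem:dr}
If $q$ and $r$ lie in one chamber and $0\le s\le s'$, then for every $x$
\[
F_x(q+s'r)-F_x(q+sr)\le F_x(s'r)-F_x(sr).
\]
In particular, $F_x(\sum_i s_ir_i)\le\sum_iF_x(s_ir_i)$ for every frame $(r_1,\dots,r_m)$ and all $s_i\ge0$.
\end{lemma}

\begin{proof}
The terms in $x$ cancel, so it suffices to prove $w(q+s'r)+w(sr)\le w(q+sr)+w(s'r)$ for $w(p)=\min_o(v_o+p\cdot o)$ and a fixed type $v$. Let $o$ be optimal at $q+sr$ and $o'$ be optimal at $s'r$. One of these two options, call it $o^-$, is weakly cheaper than the other, $o^+$, at every price in the chamber. Using $o^-$ at $q+s'r$ and $o^+$ at $sr$ gives
\begin{align*}
w(q+s'r)+w(sr)&\le v_o+v_{o'}+q\cdot o^-+s\,r\cdot(o+o')+(s'-s)\,r\cdot o^-\\
&\le v_o+v_{o'}+q\cdot o+s\,r\cdot o+s'\,r\cdot o'=w(q+sr)+w(s'r).
\end{align*}
The second statement follows by repeatedly applying the first with $s=0$.
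\end{proof}

\subsection{Pilots and Targets}

Fix an accuracy parameter $\kappa\in(0,1/2]$. Let $L=l(\one)$, and let $\tau\le1$ be the smallest positive entry of any ray. Since $l$ is positive, non-decreasing and uniformly continuous, there is $\eta\in(0,1]$ such that
\begin{equation}\label{eq:eta}
l(x')\le(1+\kappa)\,l(x)\quad\text{whenever }x'\le x+\eta\one .
\end{equation}
Set $\Lambda=(2m+4)L/(\tau\eta^2)$, and take any $\sigma\in(0,1)$ with $2m^2\Lambda\sigma\le\kappa\,l(0)$. These constants affect prices and group sizes, but not the number of counters.

The labels in $[0,\sigma]$ are split into finitely many equal intervals, called \emph{pilots}. All other agents form the \emph{main group}. Each group has type distribution $\mu$. A pilot is \emph{flat at $p$} if all its members face the prices $p$. It is \emph{graded at $p$} if a member faces $\theta p$, where $\theta\in[0,1]$ is the relative position of her label in the interval.

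\begin{lemma}[Graded Pilots]\label{lem:graded}
If the members of a pilot graded at $p$ best respond, their mean option $\bar o$ satisfies $p\cdot\bar o=W(p)$.
\end{lemma}

\begin{proof}
For a fixed type, $\theta\mapsto\min_o(v_o+\theta p\cdot o)$ is piecewise linear and vanishes at $0$. Except at finitely many points, its derivative is $p\cdot o$ for every best response $o$. Integrate over $\theta$ and then over types.
\end{proof}

\begin{definition}[Probe]
A \emph{probe of ray $r$ at level $c>0$} consists of a flat pilot and a graded pilot, both at $\lambda r$. Its two counters $y,\bar y\in[0,r\cdot\one]$ are the means of $r\cdot o$ in the flat and graded pilot, respectively. Its price is set by the rule
\[
\lambda=\frac{c}{\max\{c/\Lambda,\ \bar y-y\}}\in(0,\Lambda].
\]
\end{definition}

\begin{lemma}[Probes]\label{lem:probe}
In equilibrium, the number $a=\lambda(\bar y-y)$ satisfies:
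\begin{enumerate}
\item[(i)] $0\le a\le c$, and either $a=c$ or $\lambda=\Lambda$;
\item[(ii)] $F_x(sr)\le a+s(y-r\cdot x)$ for all $x$ and all $s\ge0$, with equality at $s=\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:graded}, $a=W(\lambda r)-\lambda y$. By \eqref{eq:dual}, this is the mean private cost in the flat pilot. Hence $a\ge0$, and \eqref{eq:dual} gives $W(sr)\le a+sy$ with equality at $s=\lambda$. The rest of (i) is immediate from the rule for $\lambda$.
\end{proof}

Both of our schemes contain one \emph{basic probe} for each ray $r\in R$. Let $y_r$ be its flat counter. All basic probes have the same level,
\begin{equation}\label{eq:V}
V=\min\{\,l(x):x\in[0,1]^m,\ r\cdot x\ge y_r\text{ for all }r\in R\,\}.
\end{equation}
The point $\one$ is feasible, so $l(0)\le V\le L$. Let $x^V$ be a minimizer, chosen by any fixed rule.

For $s\ge0$ put $x^{+s}=\min\{x+s\one,\one\}$. Either some coordinate in the support of $r$ rises by the full amount $s$, or all of these coordinates reach $1$. Therefore
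\begin{equation}\label{eq:shift}
r\cdot x^{+s}\ge\min\{r\cdot x+\tau s,\ r\cdot\one\}.
\end{equation}
By \eqref{eq:shift} and the uniform continuity of $l$, the level $V$ is a continuous function of $(y_r)_{r\in R}$.

\begin{lemma}[The Level Estimates the Optimum]\label{lem:V}
In equilibrium, $V\le(1+\kappa)\OPT$, and $F_{x^V}(p)\le mV$ for all $p\ge0$.
\end{lemma}

\begin{proof}
Consider any allocation, with load $x$ and private cost $a^*$. If $a^*\ge V$, its social cost is at least $V$. Otherwise, for the basic probe of any ray $r$, \eqref{eq:dual} and Lemma \ref{lem:probe} give
\[
V>a^*\ge F_x(\lambda r)=a+\lambda(y_r-r\cdot x).
\]
If $a=V$, this yields $r\cdot x>y_r$. If $\lambda=\Lambda$, it yields $r\cdot x>y_r-L/\Lambda\ge y_r-\tau\eta$. By \eqref{eq:shift}, $x^{+\eta}$ is thus feasible in \eqref{eq:V}, and $V\le(1+\kappa)l(x)$ by \eqref{eq:eta}. This proves the first claim.

Since $r\cdot x^V\ge y_r$, Lemma \ref{lem:probe} gives $F_{x^V}(sr)\le V$ for every ray $r$ and every $s\ge0$. The second claim now follows from Lemmas \ref{lem:frames} and \ref{lem:dr}.
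\end{proof}

From the pilot counters, each scheme computes a \emph{target} $x^\circ\in[0,1]^m$. The main group is charged
\begin{equation}\label{eq:main}
p=\Lambda\,(x-x^\circ)^+,
\end{equation}
where $x$ is the total load. Define $A(x)=\max\{F_x(p):p\in[0,\Lambda]^m\}$.

\begin{lemma}[Enforcing a Target]\label{lem:target}
Suppose that all pilot prices lie in $[0,m\Lambda]^m$ and depend continuously on the pilot counters alone. Suppose also that $x^\circ$ is any function of the pilot counters, and that the main group faces \eqref{eq:main}. Then every population has an equilibrium, and every equilibrium with $A(x^\circ)\le(2m+3)L$ satisfies
\[
SC\le(1+\kappa)\,l(x^\circ)+A(x^\circ)+\kappa\,l(0).
\]
\end{lemma}

\begin{proof}
For existence, map a vector of pilot counters to the set of pilot counters that can result from best responses to the prices it induces. There are finitely many options and the prices are continuous. So, as in Schmeidler \cite{Schmeidler}, this correspondence on a compact box has non-empty convex values and a closed graph. Kakutani's theorem gives a fixed point. Fix the corresponding behavior of the pilots, which fixes $x^\circ$. The prices \eqref{eq:main} are then continuous in $x$, and a second application of Kakutani's theorem gives the behavior of the main group. This does not disturb the pilots.

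Now take any equilibrium. Let $x'$ and $a$ be the mean option and the mean private cost in the main group. Then $|x_e-x'_e|\le\sigma$ for all $e$, and $p\in[0,\Lambda]^m$. By \eqref{eq:dual},
\begin{align*}
0\le a=F_{x'}(p)&=F_{x^\circ}(p)-p\cdot(x-x^\circ)+p\cdot(x-x')\\
&\le A(x^\circ)-\Lambda\|(x-x^\circ)^+\|_2^2+m\Lambda\sigma .
\end{align*}
Since $A(x^\circ)+m\Lambda\sigma\le(2m+4)L\le\Lambda\eta^2$, we get $x\le x^\circ+\eta\one$. Hence $l(x)\le(1+\kappa)l(x^\circ)$.

A pilot member has an option of private cost $0$, whose price is at most $m^2\Lambda$. The option she chooses therefore has private cost at most $m^2\Lambda$. So the total private cost is at most $A(x^\circ)+m\Lambda\sigma+m^2\Lambda\sigma\le A(x^\circ)+\kappa\,l(0)$.
\end{proof}

\subsection{The Two Schemes}

\begin{theorem}[Bounded Price of Anarchy]\label{thm:bounded}
For every finite option set $O$, every externality function $l$ and every $\epsilon>0$, there is a scheme with $2|R|+m$ counters and price of anarchy at most $m+1+\epsilon$. The number of counters is $2^{m+1}+m-2$ in the single-choice game, and at most $3^{m^2}$ in the bundle game.
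\end{theorem}

\begin{proof}
Use only the basic probes, and take $x^\circ=x^V$. In every equilibrium, $l(x^\circ)=V$, and $A(x^\circ)\le mV$ by Lemma \ref{lem:V}. Lemma \ref{lem:target} gives existence, and together with $l(0)\le V$ it gives
\[
SC\le(m+1+2\kappa)V\le(m+1+2\kappa)(1+\kappa)\OPT .
\]
Choose $\kappa$ small enough. The counts follow from Lemma \ref{lem:frames}.
\end{proof}

We now prove our main result. The basic probes have found the scale of the optimum. Further probes find the relevant prices on each ray, and graded pilots measure $W$ at combinations of these prices.

\begin{theorem}[Near-Optimal Taxes]\label{thm:main}
Let $O$ be a finite option set and $0<\epsilon\le1$. Put $n=\lceil8m/\epsilon\rceil$ and $J=(m+1)n$. For every externality function $l$ there is a scheme with price of anarchy at most $1+\epsilon$ that uses
\[
D=m+2|R|J+m|\CC|\big(J(n+1)\big)^m
\]
counters. This is at most $2^{O(m\log2m)}\epsilon^{-2m}$ in the single-choice game, and at most $2^{O(m^2)}\epsilon^{-2m}$ in the bundle game.
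\end{theorem}

\begin{proof}
Take $\kappa=\epsilon/8$, so that $m/n\le\kappa$.

\paragraph{The scheme.}
For each ray $r$ and each $j\in\{1,\dots,J\}$, run a probe of $r$ at level $jV/n$, and call its price $\lambda_{r,j}$. The probes with $j=n$ are the basic ones. For each frame $(r_1,\dots,r_m)\in\CC$, each $(j_i)\in\{1,\dots,J\}^m$ and each $(k_i)\in\{0,\dots,n\}^m$, run a pilot graded at
\[
p=\sum_{i=1}^m\frac{k_i}{n}\,\lambda_{r_i,j_i}\,r_i\in[0,m\Lambda]^m,
\]
and record its mean option $\bar o_p$ in $m$ counters. Let $P$ be this indexed family of price vectors. Define
\[
B(x)=\max_{p\in P}\ p\cdot(\bar o_p-x),
\]
and let the target $x^\circ$ minimize $l+B$ over $[0,1]^m$, with ties broken by a fixed rule. The number of counters is as stated. All pilot prices are continuous in the pilot counters, so equilibria exist by Lemma \ref{lem:target}.

Fix an equilibrium. By Lemma \ref{lem:graded}, $B(x)=\max_{p\in P}F_x(p)$, and $B\ge0$ because $0\in P$. By \eqref{eq:dual}, $B(x)$ is at most the private cost of any allocation with load $x$. By Lemma \ref{lem:V}, $l(x^V)+B(x^V)\le(m+1)V$. Since $l>0$, these facts give
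\begin{equation}\label{eq:B}
l(x^\circ)+B(x^\circ)\le\OPT\qquad\text{and}\qquad B(x^\circ)<(m+1)V .
\end{equation}
It remains to show that $A(x^\circ)$ is not much larger than $B(x^\circ)$. Write $F=F_{x^\circ}$.

\paragraph{First Step: a single ray.}
Let $r$ belong to a frame in $\CC$. Let $\lambda_r^*$ maximize $F(sr)$ over $s\in\{0,\lambda_{r,1},\dots,\lambda_{r,J}\}$, and put $F^*=F(\lambda_r^*r)\ge0$. We claim that
\begin{equation}\label{eq:ray}
F(sr)\le F(\lambda_r^*r)+V/n\quad\text{for all }s\in[0,\Lambda].
\end{equation}
As $\lambda_r^*r\in P$, \eqref{eq:B} gives $F^*<JV/n$. So some $j\le J$ satisfies $F^*<jV/n\le F^*+V/n$. Apply Lemma \ref{lem:probe} to this probe, with its values $a$, $y$ and $\lambda$.

If $y\le r\cdot x^\circ$, then $F(sr)\le a\le jV/n\le F^*+V/n$ for all $s$. If $y>r\cdot x^\circ$, then $a<F(\lambda r)\le F^*<jV/n$, which forces $\lambda=\Lambda$. In that case, for $s\le\Lambda$,
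\[
F(sr)\le a+\Lambda(y-r\cdot x^\circ)=F(\Lambda r)\le F^*.
\]
This proves \eqref{eq:ray}.

\paragraph{Second Step: rounding down.}
Let $p\in[0,\Lambda]^m$ attain $A(x^\circ)$, and write $p=\sum_is_ir_i$ using a frame in $\CC$. Rays are non-negative and have an entry equal to $1$, so $s_i\le\Lambda$. Write $\lambda_i^*=\lambda^*_{r_i}$, and replace the coefficients $s_i$ by $s_i'=\min\{s_i,\lambda_i^*\}$, one at a time. When $s_i>\lambda_i^*$, Lemma \ref{lem:dr} and \eqref{eq:ray} show that the replacement lowers $F$ by at most $F(s_ir_i)-F(\lambda_i^*r_i)\le V/n$. Hence $p'=\sum_is_i'r_i$ satisfies
\[
F(p')\ge A(x^\circ)-mV/n .
\]

\paragraph{Third Step: rounding up.}
If $\lambda_i^*>0$, set
\[
k_i=\Big\lceil(n-m)\frac{s_i'}{\lambda_i^*}\Big\rceil\in\{0,\dots,n\},\qquad
\theta_i=\frac{k_i}{n}-\Big(1-\frac mn\Big)\frac{s_i'}{\lambda_i^*}\in\Big[0,\frac1n\Big].
\]
If $\lambda_i^*=0$, then $s_i'=0$, and we set $k_i=\theta_i=0$. The point
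\[
p''=\sum_i\frac{k_i}{n}\lambda_i^*r_i=\Big(1-\frac mn\Big)p'+\sum_i\theta_i\,\lambda_i^*r_i
\]
belongs to $P$. It is a convex combination of $p'$, the points $\lambda_i^*r_i$, and $0$. Since $F(\lambda_i^*r_i)\ge0$ and $F(0)=0$, concavity gives $B(x^\circ)\ge F(p'')\ge(1-m/n)F(p')$. Combining this with the second step,
\[
A(x^\circ)\le\frac{B(x^\circ)}{1-m/n}+\frac{mV}{n}\le(1+2\kappa)B(x^\circ)+\kappa V .
\]

By \eqref{eq:B}, the right side is at most $(2m+3)L$, so Lemma \ref{lem:target} applies. Using \eqref{eq:B}, Lemma \ref{lem:V} and $l(0)\le\OPT$, we conclude that
\[
SC\le(1+2\kappa)\big(l(x^\circ)+B(x^\circ)\big)+\kappa V+\kappa\,l(0)\le(1+5\kappa)\OPT\le(1+\epsilon)\OPT .
\]
The bounds on $D$ follow from Lemma \ref{lem:frames} and $J(n+1)=O(m^3/\epsilon^2)$.
\end{proof}

\section{Lower Bounds on TPoA}\label{sec:lower}

A \emph{menu} is a non-empty set $S\subseteq O$. An agent \emph{with menu $S$ and penalty $G$} has private cost $0$ on $S$ and $G$ on all other options. Write $\psi_S(p)=\min_{o\in S}p\cdot o$. For a family $\Ss$ of menus and $\nu\in\R^{\Ss}$, write $h_\nu(p)=\sum_S\nu_S\psi_S(p)$.

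\begin{definition}[Identifiable Family]
A family $\Ss$ of menus is \emph{identifiable} if there is a finite set $Q\subset\R^m_{\ge0}$ such that $\nu=0$ is the only vector with $\sum_S\nu_S=0$ and $h_\nu(p)=0$ for all $p\in Q$.
\end{definition}

\begin{lemma}[Counting Dimensions]\label{lem:dim}
If an identifiable family has $N>D+1$ menus, then for every $Z>1$ there is an externality function $l$ with $TPoA_D(l)\ge Z$.
\end{lemma}

\begin{proof}
By compactness, there is $\beta>0$ such that $\max_{p\in Q}|h_\nu(p)|\ge2\beta$ whenever $\sum_S\nu_S=0$ and $\|\nu\|_\infty=1/(2N)$. Let $M=\max_{p\in Q}p\cdot\one$. Let $\mu^0$ be the uniform population over the $N$ menus, with penalty $G=2M/\beta$. Define
\[
s(x)=\max_{p\in Q}\big(h_{\mu^0}(p)-p\cdot x\big),\qquad
l(x)=\frac1Z+\min\Big\{1,\ \Big(2-\frac{s(x)}{\beta}\Big)^+\Big\}.
\]
As $s$ is continuous and non-increasing, $l$ is an externality function.

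Fix a scheme with $D$ counters and an equilibrium for $\mu^0$. (If there is none, we are done.) Let $x$ be its load, and let $g_S\in\R^D$ be the mean of $g(u,o)$ among agents with menu $S$. Since $N>D+1$, there is $\nu\ne0$ with $\sum_S\nu_S=0$ and $\sum_S\nu_Sg_S=0$. Scale it so that $\|\nu\|_\infty=1/(2N)$, and choose its sign so that $h_\nu(p^*)\le-2\beta$ for some $p^*\in Q$.

Consider the population $\mu=\mu^0+\nu\ge\mu^0/2$, and let each type behave as before. The counters are unchanged, and therefore so are the prices. We obtain an equilibrium for $\mu$ with the same load $x$.

For $\mu$ we have $\OPT\le1/Z$. Indeed, give each agent the option in her menu that is cheapest at $p^*$. The private cost is $0$, and the load $x'$ satisfies $p^*\cdot x'=h_{\mu^0}(p^*)+h_\nu(p^*)$. So $s(x')\ge2\beta$ and $l(x')=1/Z$. It remains to show that the equilibrium costs at least $1$.

\paragraph{First Case: $s(x)\le\beta$.} Then $l(x)\ge1$.

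\paragraph{Second Case: $s(x)>\beta$.} Then $p\cdot x<h_{\mu^0}(p)-\beta$ for some $p\in Q$. Let $\phi$ be the mass of agents who choose outside their menus under $\mu^0$. Since $\psi_S(p)\le M$, we have $p\cdot x\ge h_{\mu^0}(p)-\phi M$, so $\phi>\beta/M$. Under $\mu$ this mass is at least $\phi/2$, and the private cost is at least $G\phi/2>1$.
\end{proof}

\begin{theorem}[Counter Lower Bound]\label{thm:lower}
We have $\sup_l TPoA_D(l)=\infty$ in the single-choice game if $D<2^m-1$, and in the bundle game if $D<2^{\lfloor m/2\rfloor^2}-1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:dim}, it suffices to find identifiable families of sizes $2^m$ and $2^{\lfloor m/2\rfloor^2}$, respectively.

\paragraph{Single-choice game.}
Take the menu $\{0\}$, and for each non-empty set $S$ of goods the menu of its unit vectors. Let $Q=\{0,1\}^m$. At the indicator vector of a set $T$, $h_\nu$ equals $\sum_{\emptyset\ne S\subseteq T}\nu_S$. If all these sums vanish, induction on $|T|$ shows that $\nu_S=0$ for all non-empty $S$. The remaining coefficient vanishes because the coefficients sum to $0$.

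\paragraph{Bundle game.}
Let $k=\lfloor m/2\rfloor$. Call $k$ of the goods \emph{digits} $0,\dots,k-1$, and another $k$ of them \emph{items} $1,\dots,k$. For $b\in\{0,\dots,2^k-1\}^k$, the menu $S_b$ has $k+1$ bundles. One consists of all the digits. For each $i$, another consists of item $i$ together with those digits $j$ for which bit $j$ of $b_i$ is $0$.

Let $Q$ consist of the price vectors $p(q)$, for $q\in\{0,\dots,2^k\}^k$, in which digit $j$ costs $2^j$, item $i$ costs $q_i$, and any remaining good is free. Then
\[
\psi_{S_b}(p(q))=2^k-1+\min\{0,\ q_1-b_1,\ \dots,\ q_k-b_k\}.
\]
For $q\in\{0,\dots,2^k-1\}^k$, the difference $\psi_{S_b}(p(q+\one))-\psi_{S_b}(p(q))$ is $0$ if $b\le q$, and is $1$ otherwise. So if $\sum_b\nu_b=0$ and $h_\nu$ vanishes on $Q$, then $\sum_{b\le q}\nu_b=0$ for every such $q$. Induction on $\sum_iq_i$ gives $\nu=0$. The family has $2^{k^2}$ menus.
\end{proof}

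Theorems \ref{thm:bounded} and \ref{thm:lower} together prove the threshold theorem stated in the introduction.

\section{Separable Externalities}\label{sec:sep}

In this section we consider the bundle game with $l(x)=\sum_{e=1}^mf(x_e)$, where $f:[0,1]\to\R_{>0}$ is continuous and non-decreasing. Let $\hat f$ be the largest convex function below $f$, and let $\gamma(f)=\max_x f(x)/\hat f(x)$.

If $f$ is continuously differentiable, so is $\hat f$, and the taxes $t_e=\hat f'(x_e)$ always have an equilibrium. Every equilibrium minimizes the convex objective $\sum_e\hat f(x_e)+\E[v_o]$. Since $\hat f\le f\le\gamma(f)\hat f$, the price of anarchy is at most $\gamma(f)$. This is the argument of \cite[Theorem 2]{BMN}. We show that doing better takes exponentially many counters.

\begin{theorem}[Separable Lower Bound]\label{thm:sep}
For every such $f$ and every $1\le\rho<\gamma(f)$ there is $c>0$ such that, for all large enough $m$, the bundle game has $TPoA_D(l)\ge\rho$ whenever $D\le2^{cm}$.
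\end{theorem}

A small perturbation of the population will no longer suffice. We need to change almost all of it while keeping the counters exactly the same.

\begin{lemma}[Hiding a Coordinate]\label{lem:hide}
Let $M\ge2$ be an integer and $\xi=1/M$. Let $\theta$ be uniform on $\{1,\dots,M\}^K$, and let $\mathcal F$ be a linear space of functions of $\theta$ that contains the constants and has dimension at most $d$. If $K>32d^3/\xi^4$, then there are an index $i$ and a distribution $\nu$ with $\nu(\theta_i\ne1)\le\xi$ and $\E_\nu[\varphi]=\E[\varphi]$ for all $\varphi\in\mathcal F$.
\end{lemma}

\begin{proof}
Suppose not. For each $i$, minimizing $\nu(\theta_i\ne1)$ over $\nu\ge0$ subject to these equalities is a feasible linear program with value above $\xi$. By duality there is $\varphi_i\in\mathcal F$ with $\E[\varphi_i]>\xi$, $\varphi_i\le1$ everywhere, and $\varphi_i\le0$ when $\theta_i=1$. In particular $\E|\varphi_i|\le2$.

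Among the $\varphi_i$, choose a basis $(\varphi_j)_{j\in I}$ of their span whose determinant has maximal absolute value. Then $|I|\le d$, and by Cramer's rule $\varphi_i=\sum_{j\in I}c_{ij}\varphi_j$ with $|c_{ij}|\le1$. Let $T=4d/\xi$, and let $Y$ be the indicator of the event $\sum_{j\in I}|\varphi_j|\le T$. By Markov's inequality, $\Pr[Y=0]\le\xi/2$. Also $\E[(Y\varphi_j)^2]\le2T$ for $j\in I$.

Let $\chi_i$ equal $1-M$ when $\theta_i=1$, and $1$ otherwise. These functions are orthogonal, and $\E[\chi_i^2]\le M$. The two upper bounds on $\varphi_i$ give
\[
\E[Y\varphi_i\chi_i]\ge\E[Y\varphi_i]\ge\xi-\Pr[Y=0]\ge\xi/2 .
\]
Summing over $i$, and using the Cauchy--Schwarz and Bessel inequalities,
\[
\frac{K\xi}{2}\le\sum_{j\in I}\sum_{i=1}^K\big|\E[Y\varphi_j\chi_i]\big|\le d\sqrt{2KMT}.
\]
Hence $K\le32d^3/\xi^4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
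Since $\rho<\gamma(f)$, there are $0\le x_-<x_+\le1$ and $\pi\in(0,1)$ such that $\bar x=(1-\pi)x_-+\pi x_+$ satisfies
\begin{equation}\label{eq:chord}
f(\bar x)>\rho\big((1-\pi)f(x_-)+\pi f(x_+)\big).
\end{equation}
Let $\xi=1/M$ for a large integer $M$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\xi$, uniformly in $m$.

\paragraph{The population.}
Let $K=\lfloor e^{\xi^2m}/(2M)\rfloor$. Draw bundles $B_{i,j}$, for $i\le K$ and $j\le M$, by including each good independently with probability $\pi$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every bundle has size within $\xi m$ of $\pi m$, and every two of them have an intersection of size within $\xi m$ of $\pi^2m$. Fix such bundles.

All agents have penalty $mf(1)/\xi$. A mass $x_-$ has only the full bundle in its menu, and a mass $1-x_+$ has only the empty bundle. The remaining agents are \emph{flexible}. A flexible agent is described by a uniform $\theta\in\{1,\dots,M\}^K$, and her menu is $\{B_{i,\theta_i}:i\le K\}$.

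\paragraph{Every allocation is expensive.}
If a mass above $\xi$ chooses outside its menus, the private cost is at least $mf(1)\ge mf(\bar x)$. Otherwise, move these agents into their menus, which changes each load by at most $\xi$. Let $q_{i,j}$ be the fraction of flexible agents who now use $B_{i,j}$, and let $y_e$ be the fraction who use good $e$. Only agents with $\theta_i=j$ use $B_{i,j}$, so $q_{i,j}\le\xi$.

Subtract $\pi\one$ from the indicator vectors of the bundles. The resulting vectors have squared norms at most $m$ and pairwise inner products at most $3\xi m$. Therefore
\[
\frac1m\sum_e(y_e-\pi)^2\le\sum_{i,j}q_{i,j}^2+3\xi\le4\xi .
\]
The new load of good $e$ is $x_-+(x_+-x_-)y_e$. So the original loads satisfy $\frac1m\sum_e|x_e-\bar x|\le\xi+2\sqrt\xi$. By the uniform continuity of $f$, in both cases $SC\ge m(f(\bar x)-o(1))$.

\paragraph{An indistinguishable population is cheap.}
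Fix a scheme with $D$ counters and an equilibrium for this population. Given $\theta$, consider the conditional means of the $D$ coordinates of $g(u,o)$ and of the private cost. Together with the constants, they span a space $\mathcal F$ of dimension at most $D+2$. If $c>0$ is small enough in terms of $\xi$, and $m$ is large, then $K>32(D+2)^3/\xi^4$. Take $i$ and $\nu$ from Lemma \ref{lem:hide}.

Let the flexible agents have distribution $\nu$ instead, with each type behaving as before. The counters and the private cost are unchanged. So this is again an equilibrium, with the same social cost.

However, all but a $\xi$ fraction of the flexible agents now have $B_{i,1}$ in their menus. Give it to them, and give everyone else any option in her menu. The private cost is $0$. The loads are within $\xi$ of $x_+$ on $B_{i,1}$, and within $\xi$ of $x_-$ elsewhere. Thus
\[
\OPT\le m\big((1-\pi)f(x_-)+\pi f(x_+)+o(1)\big).
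\]
By \eqref{eq:chord}, $SC/\OPT\ge\rho$ once $\xi$ is small enough.
\end{proof}

\begin{remark}
The function $f(x)=s^2+\min\{Hx,\ x+(H-1)s\}$ has derivative ratio $H$. It is concave, so $\hat f$ is its chord, and $f(s)/\hat f(s)\to H$ as $s\to0$. Hence on bundles of many goods, schemes with $2^{o(m)}$ counters cannot guarantee any fixed ratio below $H$ for the family studied in \cite{BMN}. By Theorem \ref{thm:main}, $2^{O(m^2)}$ counters guarantee $1+2^{-m}$.
\end{remark}

\end{document}
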